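# A Square-Root Law for Last Layer Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

LLBoost tries to improve a pre-trained network by drawing random perturbations of its last layer, without looking at labels, and keeping the one that does best on validation data. Its guarantee covers regression with Gaussian features, but it is used for classification with learned features. Its authors asked for provably better sampling schemes.

We determine the worst-case performance of the best scheme over arbitrary feature distributions, up to constant factors in the exponent. Consider two classes, $d$ features, margin $\rho\le 1/d$, and bounded label noise. For $e^{-d}\le\gamma\le\rho$, the number $T$ of candidates needed to raise test accuracy by $\gamma$ satisfies
$$\log T\cdot\log(1/\gamma)=\Theta\big(d\log(1/\rho)\big).$$
For $\rho\ge e^{-d}$, the optimal cost $T/\gamma$ is therefore $\exp\Theta(\sqrt{d\log(1/\rho)})$. It is attained by sampling from a convex body cut out by unlabeled examples. With three classes the cost jumps to $\exp\Theta(d)$, even at inverse-polynomial margin. The same sampler learns halfspaces with Massart noise to Bayes accuracy in time $\exp\tilde O(\sqrt d)$ when the margin and the error tolerance are inverse polynomial.

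## 1 Introduction

Retraining a large network is expensive, so it is tempting to improve it by trial and error. LLBoost [1] does this in the last layer. It uses the training features to draw candidate perturbations, and it uses validation accuracy to choose among them.

The analysis in [1] treats squared loss with Gaussian features, where a small random step helps with constant probability. That reasoning fails for a classifier with a margin. Small steps change no predictions, and the first predictions to change may be mostly correct ones. It is not clear that any sampler can beat exhaustive search over $e^{\Theta(d)}$ classifiers.

In this work we answer that question. We call a sampler *blind* if it sees the features and the current layer but no labels. Its *cost* is the number of candidates divided by the improvement obtained.

| Setting | Optimal cost of blind search |
|---|---|
| Regression, Gaussian features [1] | at most polynomial in $d$ |
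| Two classes, margin $e^{-d}\le\rho\le1/d$ | $\exp\Theta(\sqrt{d\log(1/\rho)})$ |
| Two classes, no lower bound on the margin | $\exp\Theta(d)$ |
| Three classes, margin $d^{-4}$ | $\exp\Theta(d)$ |

The intuition for two classes is as follows. Moving a layer in the direction of the unknown best layer $w^*$ never creates a new disagreement with $w^*$. Start from the layers that change at most an $\eta\tau$ fraction of the predictions, and slide each along $w^*$ until it changes a $\tau$ fraction. For small $\eta$, nearly all of its changes are now corrections. Sliding preserves volume, so these good layers are common whenever the two sets of layers have comparable volume. The total range of log-volumes is only $O(d\log(1/\rho))$, so a suitable $\tau$ must exist.

Our main contributions are the following.

1. We give a blind sampler, ConeSample, with a guarantee for every feature distribution. Like LLBoost, it can leave training predictions unchanged.
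2. We prove that no blind scheme is better by more than a constant factor in the exponent, along the whole trade-off between candidates and improvement.
3. We prove that with three classes, no blind scheme has subexponential cost.
4. We obtain a subexponential-time, distribution-free learner that reaches Bayes accuracy for halfspaces with Massart noise and inverse-polynomial margin.

## 2 RELATED WORK

Random search around pre-trained weights has recently been applied to large models [2]. Analyses of the best of many random steps assume a locally linear objective [3] or a quadratic one [4]. Selection by accuracy alone is also the subject of evolvability [5]. In that model, homogeneous halfspaces can be evolved under spherically symmetric distributions [6], while there are superpolynomial lower bounds when the distribution is unknown [7]. Our lower bounds hold even if the sampler knows the feature distribution exactly.

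The closest work concerns learning intersections of halfspaces. Alman, Patel and Servedio [8] guess a region on which an unknown halfspace is nearly constant, with success probability $\exp(-\tilde O(\sqrt d))$. They need no margin. However, they cannot prescribe which side of the halfspace the region lies on, and the region is not a halfspace. A last layer update needs both properties.

Patel and Vempala [9] learn intersections of $k$ halfspaces with margin $\rho$ in time $\exp O(\sqrt{d\log(1/\rho)\log k})$, up to polynomial factors. They sample halfspaces consistent with many positive examples and a few guessed negative ones. We take from their approach the use of one large and one small sample to cut out a convex body, and the count that balances the two sizes. Their body is defined by correct labels. The new step in our upper bound is the sliding argument, which makes labels unnecessary.

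For halfspaces with Massart noise, polynomial time suffices to bring the error down to the upper bound on the noise rate [10]. Reaching the Bayes error requires superpolynomially many statistical queries [11]. Exhaustive search reaches it in time exponential in $d$, and kernel methods in time exponential in $1/\rho$ [12]. Subexponential agnostic learners that exploit the discreteness of the Boolean cube were recently given in [13].

## 3 PRELIMINARIES AND METHOD

**Classification.** Examples $(x,y)$ have features $x\in\mathbb R^d$ with $\|x\|\le1$. With two classes, a layer $v\in\mathbb R^d$ predicts $h_v(x)=\operatorname{sign}(v\cdot x)$, and its margin at $x$ is $|v\cdot x|/\|v\|$. With three classes, a layer is a $3\times d$ matrix and predicts the class with the largest score. Its margin is the gap between the top two scores, divided by its Frobenius norm.

The pre-trained layer is $w$, with $\|w\|=1$. Ties go to the prediction of $w$ when possible, and otherwise to the smallest class. We write
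$$\operatorname{gain}(v)=\mathbb P(h_v(x)=y)-\mathbb P(h_w(x)=y),\qquad \kappa=\ln(1/\rho).$$

An instance is **$\rho$-admissible** if there is a layer $w^*$ of norm one such that:

1. $w$ has margin at least $\rho$ almost surely;
2. $\mathbb P(y=h_{w^*}(x)\mid x)\ge3/4$ for all $x$;
3. with probability at least $1/20$, $w^*$ disagrees with $w$ and has margin at least $\rho$.

Thus the Bayes classifier is a last layer, and there is room to improve. If features and weights are $B$-bit fixed-point numbers and no scores are tied, the margin requirements hold with $\kappa=O(B+\log d)$.

**Blind schemes.** A blind scheme outputs a random list of layers whose joint law depends only on $w$ and the distribution of $x$. Let $T_k(d,\rho,L)$ be the least list length for which some blind scheme, on every $\rho$-admissible instance with $k$ classes, lists a layer of gain at least $e^{-L}$ with probability at least $1/2$.

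**Flip sets.** With two classes, let $\mu$ be the law of the signed feature $z=h_w(x)x$. Sampling from $\mu$ requires no labels, and $w\cdot z\ge\rho$ almost surely. A layer $v$ changes exactly the predictions in
$$F(v)=\{z:v\cdot z<0\},\qquad\text{which has mass } m(v)=\mu(F(v)).$$
Condition 2 gives
$$\operatorname{gain}(v)\ge\tfrac12\,\mu(F(v)\cap F(w^*))-\mu(F(v)\setminus F(w^*)).\tag{1}$$

**Lemma 1.** *For all $v$ and all $\lambda\ge0$, we have $F(v+\lambda w^*)\setminus F(w^*)\subseteq F(v)$.*

Indeed, if $w^*\cdot z\ge0$, then $v\cdot z\le(v+\lambda w^*)\cdot z$. We also use the following standard facts.

**Lemma 2.**

*(a) If $g\sim\mathcal N(0,I_n)$, then $\mathbb P(\|g\|>4\sqrt n)\le e^{-4n}$. If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\xi$ is a unit vector, then $\mathbb P(|u\cdot \xi|\ge c)\le2e^{-nc^2/2}$ [14].*

*(b) Under any probability measure, a class of sets of VC dimension $D$ has a $\delta$-cover of size at most $e(D+1)(2e/\delta)^D$ [15].*

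*(c) Given a membership oracle for a convex body that lies between known concentric balls of radii $r$ and $R$, one can sample within total variation distance $\delta$ of uniform in time $\operatorname{poly}(d,R/r,\log(1/\delta))$ [16].*

**Method Overview.** ConeSample draws two unlabeled samples. The many *guards* confine the layer to the cone that keeps their predictions, which replaces the null space used by LLBoost. The few *anchors* decide where this cone is cut off. The method picks a uniform point of the resulting body and moves it slightly outward. It also accepts a finite, possibly empty set $X$ of signed training features whose predictions must not change.

---

**Algorithm 1** ConeSample$(\mu,w,X,\rho,L)$

**Input:** unlabeled samples from $\mu$; layer $w$; protected set $X$; margin $\rho$; level $L$
**Output:** one candidate layer

1. Set $t=\lceil20d\kappa/L\rceil$ and $J=\lceil\log_2(te^L)\rceil$.
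2. Set $M=2^j$, where $j$ is uniform on $\{0,\dots,J\}$.
3. Draw anchors $a_1,\dots,a_t$ and guards $z_1,\dots,z_M$ independently from $\mu$.
4. Define $\psi(v)=\max_i v\cdot a_i+\rho\|v\|$.
5. Set $Q=\{v:\ \|v\|\le8/\rho,\ \psi(v)\le4,\ v\cdot z\ge0\text{ for all }z\in X\}$.
6. Set $K=\{v\in Q:\ v\cdot z_i\ge0\text{ for all }i\le M\}$.
7. Draw $u$ uniformly from $K$, and set $v=w+(1+1/d)(u-w)$.
8. Return $v$ if it flips no point of $X$. Otherwise return $w$.

---

**Remarks.** By Lemma 2(c), one candidate takes time $\operatorname{poly}(d,|X|,1/\rho,e^L)$. Candidates are then selected as in LLBoost. If one of $T$ candidates has gain $e^{-L}$, Hoeffding's inequality shows that $O(e^{2L}\log T)$ validation examples suffice to select one with gain at least $e^{-L}/2$, with high probability. All our guarantees therefore concern test accuracy.

## 4 THEORETICAL RESULTS

Except in Theorem 1 and Corollary 1, $d$ exceeds a sufficiently large absolute constant. We first note that the shape of the sampler matters. LLBoost's exact null space is trivial once the training features span $\mathbb R^d$. Without the projection, its isotropic step can fail at every radius.

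**Proposition 1.** *There is a noiseless $1/d$-admissible instance on which every rotation-invariant random vector $\xi$ satisfies $\mathbb P(\operatorname{gain}(w+\xi)>0)\le2e^{-(d-1)/4}$.*

The proof is in Appendix A. In contrast, ConeSample finds changes that are almost all corrections, under any feature distribution.

**Theorem 1.** *Let $\rho,\epsilon,\eta\in(0,1/2]$ and $L\ge4\ln(1/\epsilon)$. Assume that $\|z\|\le1$ and $w\cdot z\ge\rho$, both $\mu$-almost surely and on $X$. Let $w^*$ be any unit vector that flips no point of $X$ and satisfies $\mu\{w^*\cdot z\le-\rho\}\ge\epsilon$. With probability at least*
$$p=\frac{\rho^2}{200\,d\,(J+1)}\,\big(e^{-8}\epsilon\eta\big)^{t},$$
*the output $v$ of Algorithm 1 satisfies*
$$m(v)>e^{-L}\qquad\text{and}\qquad\mu(F(v)\setminus F(w^*))\le\eta\,m(v).$$

The proof is in Appendix B. The next proposition, proved in Appendix C, limits every blind scheme.

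**Proposition 2.** *Let $\rho\le1/d$ and $14\le L\le d$.*

*(a) $\ln T_2(d,\rho,L)\ge\frac{d-1}{640}\min\{1,\kappa/L\}-\ln4$.*

*(b) A scheme that is only required to succeed on noiseless instances still needs $\ln T\ge\frac{d-1}{4L}-\ln4$.*

These bounds combine to give our main result.

**Theorem 2 (square-root law).** *There are absolute constants $c,C>0$ such that, for all $\rho\le1/d$ and $14\le L\le d$,*
$$c\,d\min\Big\{1,\frac{\ln(1/\rho)}{L}\Big\}\ \le\ \ln T_2(d,\rho,L)\ \le\ C\,d\min\Big\{1,\frac{\ln(1/\rho)}{L}\Big\}.$$
*For $L\ge\ln(1/\rho)$, independent runs of Algorithm 1 attain the upper bound. Moreover,*
$$\inf_{L\ge0}\ e^L\,T_2(d,\rho,L)=\exp\Theta\Big(\min\big\{d,\sqrt{d\ln(1/\rho)}\big\}\Big).$$

**Remarks.** The proof is in Appendix D. Inequality (1) uses the labels only on $F(w^*)$. The upper bound therefore also holds when the labels elsewhere are arbitrary. The lower bound survives a limited number of labels: a scheme that sees $N$ labeled examples becomes blind if it tries all $2^N$ labelings, so these labels save at most $N\ln2$ in $\ln T$.

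With three classes, a changed prediction can move from one wrong class to another. This rules out any subexponential scheme.

**Theorem 3.** *For $14\le L\le d$, we have $\ln T_3(d,d^{-4},L)=\Theta(d)$.*

Appendix E gives the proof. Six groups of examples force any useful candidate to keep class 2 as a buffer between classes 1 and 3. The candidate then cannot reach class 3 without changing a constant fraction of its predictions.

Finally, repeated blind steps reach Bayes accuracy if accepted flips are kept as patches on top of the classifier. The result is a decision list of halfspaces.

**Corollary 1.** *Let $\rho,\epsilon\in(0,1/2]$ and $\beta\in(0,1]$. Suppose that a unit vector $w^*$ satisfies*
$$\mathbb P\big(y=\operatorname{sign}(w^*\cdot x)\mid x\big)\ge\frac{1+\beta}2\ \text{ for all }x,\qquad \mathbb P(|w^*\cdot x|<\rho)\le\frac\epsilon2.$$
*There is an algorithm that uses labels only to evaluate validation accuracy and, with probability at least $0.9$, outputs $h$ with $\mathbb P(h(x)\ne\operatorname{sign}(w^*\cdot x))\le\epsilon$. Its running time is*
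$$\operatorname{poly}\Big(\frac1{\rho\epsilon\beta}\Big)\cdot\exp O\Big(\sqrt{d\,\ln\tfrac1\rho\,\ln\tfrac4{\epsilon\beta}}\Big).$$

The proof is in Appendix F.

## 5 DISCUSSION

We have determined how well label-blind perturbation of a last layer can work in the worst case. With two classes, the exponent of the optimal cost is the square root of $d\log(1/\rho)$, capped at $d$. With three classes, no scheme improves on exhaustive search by more than a constant factor in the exponent. An explanation of cheap gains in practice must therefore use more about learned features and their labels than a margin and a linear Bayes classifier.

We have not optimized the constants, and we make no empirical claims for ConeSample. Proposition 2(a) and Theorem 3 use label noise. Without noise, our two-class bounds on $\ln T$ differ by a factor $O(\kappa)$, which is $O(\log d)$ at inverse-polynomial margin. Closing that gap, and settling the noiseless three-class case, remain open.

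## APPENDIX

Throughout, $\Phi$ is the standard normal distribution function, and we use $1-\Phi(1)>0.15$. Conditioning the examples on an event $\Omega$ changes every gain by at most $2\,\mathbb P(\Omega^c)$.

## A PROOF OF PROPOSITION 1

*Proof.* Let $n=d-2$, and let $g\sim\mathcal N(0,I_n)$ be conditioned on $\|g\|\le4\sqrt n$. With probability $9/10$, take $x=(1,0,g)/(5\sqrt n)$ and $y=1$. Otherwise take $x=(1,1,0)/(5\sqrt n)$ and $y=-1$. The layers $w=(1,0,0)$ and $w^*=(1,-2,0)/\sqrt5$ make this instance $1/d$-admissible.

A layer $v=(v_1,v_2,v')$ with positive gain must flip the second point, so $v_1+v_2<0$. It must also flip less than $1/9$ of the first group, so $v_1\ge\|v'\|$. Hence $|v_2|>\|v'\|$. For $v=w+\xi$, the vector $(v_2,v')$ is rotation invariant in $\mathbb R^{d-1}$. Lemma 2(a) with $c=1/\sqrt2$ gives the bound. $\square$

## B PROOF OF THEOREM 1

*Proof.* Put $\tau_0=e^{-L/2}$. The assumption on $L$ gives $\tau_0\le\epsilon e^{-L/4}\le1/4$.

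**Step 1: the anchors.** Call the anchors *good* if:

- (i) $w^*\cdot a_i\le-\rho$ for all $i$;
- (ii) $\max_i v\cdot a_i\ge-\rho\|v\|/2$ for every $v$ with $m(v)\le\tau_0$.

Condition (i) has probability at least $\epsilon^t$.

For (ii), take a maximal $\rho/2$-separated subset of $\{v:\|v\|=1,\ m(v)\le\tau_0\}$. It has at most $(1+4/\rho)^d\le e^{4d\kappa}$ elements. If (ii) fails, one of these elements flips every anchor. Since $tL\ge20d\kappa$, this has probability at most
$$e^{4d\kappa}\tau_0^t\le\epsilon^te^{4d\kappa-tL/4}\le\epsilon^te^{-d\kappa}\le\epsilon^t/2.$$

The anchors are therefore good with probability at least $\epsilon^t/2$. Fix good anchors. The function $\psi$ is sublinear and satisfies
$$\psi(w^*)\le0,\qquad\psi(v)\ge\rho\|v\|/2\quad\text{whenever }m(v)\le\tau_0.\tag{2}$$

**Step 2: a scale at which volume grows slowly.** For $s\ge0$, define
$$S(s)=\{v\in Q:m(v)\le s\},\qquad V(s)=\operatorname{vol}S(s).$$
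By Fatou's lemma $m$ is lower semicontinuous, so each $S(s)$ is compact. The function $V$ is bounded, nondecreasing and right-continuous.

If $\|v-w\|\le\rho$, then $\psi(v)\le(1+\rho)^2\le4$, and $v\cdot z\ge0$ both on $X$ and $\mu$-almost surely. Hence the ball $B(w,\rho)$ lies in $S(0)$ and, almost surely, in $K$. In particular,
$$\operatorname{vol}(Q)/V(0)\le(8/\rho^2)^d\le e^{5d\kappa}.$$

The function $s\mapsto V(\eta s)s^{-t}$ is positive and upper semicontinuous on $[e^{-L},\infty)$, and it tends to zero. Let $\tau$ be a maximizer. Comparison with the left endpoint gives $(\tau e^L)^t\le e^{5d\kappa}$, so
$$e^{-L}\le\tau\le e^{-3L/4}\le\tau_0.$$
By maximality and monotonicity,
$$V(s)\le V(\eta\tau)\max\big\{1,(s/(\eta\tau))^t\big\}\qquad\text{for all }s\ge0.$$

With probability $1/(J+1)$, the algorithm takes $M$ to be the power of two in $[t/\tau,2t/\tau)$. Fix this $M$. Averaging over the guards,
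$$\mathbb E\operatorname{vol}K=\int_Q(1-m(v))^M\,dv\le\int_Qe^{-Mm(v)}\,dv=\int_0^\infty e^{-s}V(s/M)\,ds.$$
Since $M\tau\ge t$ and $t!\le t^t$, it follows that
$$\mathbb E\operatorname{vol}K\le V(\eta\tau)\Big(1+\frac{t!}{(M\eta\tau)^t}\Big)\le2\eta^{-t}V(\eta\tau).\tag{3}$$

**Step 3: sliding along $w^*$.** Consider each line $\ell$ parallel to $w^*$ that meets $S(\eta\tau)$. Let $q_\ell$ be the last point of the compact set $\ell\cap S(\tau)$ in the direction $w^*$. Define
$$G=\bigcup_\ell\{q_\ell+sw^*:0<s\le\rho/d\}.$$
The set $G$ does not depend on the guards. It is Borel, because $w^*\cdot q_\ell$ is an upper semicontinuous function of $\ell$.

We claim that every $v\in G$ satisfies the conclusion of the theorem. Write $v=v_0+\lambda w^*$ with $v_0\in S(\eta\tau)$ and $\lambda>0$. By Lemma 1, $v$ flips no point of $X$, and
$$\mu(F(v)\setminus F(w^*))\le m(v_0)\le\eta\tau.$$

It remains to show that $m(v)>\tau$. Suppose otherwise. Then (2) gives
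$$\rho\|v\|/2\le\psi(v)\le\psi(v_0)+\lambda\psi(w^*)\le4.$$
Thus $v\in Q$, and so $v\in S(\tau)$. This contradicts the choice of $q_\ell$ and proves the claim.

Each line $\ell$ meets $G$ in length $\rho/d$, and it meets $S(\eta\tau)$ in length at most $16/\rho$. By Fubini's theorem,
$$\operatorname{vol}G\ge\frac{\rho^2}{16d}\,V(\eta\tau).\tag{4}$$

**Step 4: the sampler hits $G$.** Given the guards, the vector in line 7 is uniform on $K^+=w+(1+1/d)(K-w)$. By convexity,
$$K^+=K+\tfrac1d(K-w)\supseteq K+B(0,\rho/d),\qquad\operatorname{vol}K^+\le e\operatorname{vol}K.$$

A point $v\in G$ on the line $\ell$ therefore lies in $K^+$ whenever $q_\ell\in K$. Since $q_\ell\in S(\tau)$, this has probability at least $(1-\tau)^M\ge e^{-2\tau M}\ge e^{-4t}$.

By Cauchy–Schwarz and (3), the sampling density at $v$, averaged over the guards, is
$$\mathbb E\frac{\mathbf 1\{v\in K^+\}}{\operatorname{vol}K^+}\ge\frac{\mathbb P(v\in K^+)^2}{\mathbb E\operatorname{vol}K^+}\ge\frac{e^{-8t}\eta^t}{2e\,V(\eta\tau)}.$$
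By (4), the sampler hits $G$ with probability at least $\rho^2e^{-8t}\eta^t/(32ed)$.

Finally, multiply by the probability $\epsilon^t/2$ of good anchors and the probability $1/(J+1)$ of the chosen $M$. Since $64e<200$, the product is at least $p$. $\square$

## C PROOF OF PROPOSITION 2

*Proof.* Let $n=d-1$. Each part uses a family of instances indexed by a unit vector $u\in\mathbb R^n$, all with the same feature distribution and the same $w$. A blind list is then independent of a uniformly random $u$. Suppose that each fixed layer has gain at least $e^{-L}$ with probability at most $\pi$ over $u$. A union bound then shows that a successful scheme needs $T\ge1/(2\pi)$.

**(a)** Let $\alpha=3(L+2)/\kappa$. Take $g\sim\mathcal N(0,I_n)$ and an independent $R\ge1$ with $\mathbb P(R>r)=r^{-\alpha}$ for $r\ge1$. Set
$$x=\frac{(1,Rg)}{\|(1,Rg)\|},\qquad w=(1,0),\qquad w^*=(0,-u).$$
If $u\cdot g\le0$, let $y=1$. Otherwise let $y=-1$ with probability $3/4$.

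The instance is this distribution conditioned on $\Omega=\{\|g\|\le4\sqrt n,\ R\le\rho^{-1/3}\}$. On $\Omega$,
$$\|(1,Rg)\|\le5\sqrt n\,R\le5\rho^{-5/6}\le1/\rho,$$
so $w$ has margin at least $\rho$. Also, $w^*\cdot x\le-\rho$ whenever $u\cdot g\ge5\sqrt n\rho$, and this event has probability $1/2-o(1)$. The instance is therefore admissible.

We have $2\,\mathbb P(\Omega^c)\le2e^{-4n}+2e^{-L-2}<e^{-L}$. A layer with gain at least $e^{-L}$ must therefore have positive gain before conditioning. We work with the unconditioned distribution from now on.

Flipping all predictions or none has no positive gain. Any other layer flips the set $\{R\,\xi\cdot g>r\}$ for some unit vector $\xi$ and real $r$. Put $s=\xi\cdot g$, $c=u\cdot\xi$ and $q(s)=\mathbb P(Rs>r\mid s)$. For $|c|\le1/2$,
$$\mathbb P(u\cdot g>0\mid s)=\Phi\Big(\frac{cs}{\sqrt{1-c^2}}\Big)\le\frac{1+|cs|}2.\tag{5}$$
A flip gains $1/2$ if $u\cdot g>0$ and loses $1$ otherwise. Hence
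$$\operatorname{gain}\le\mathbb E\big[q(s)\,(|cs|-1/4)\big].$$

If $r\le0$, then $\mathbb Eq(s)\ge1/2$, so the gain is at most $|c|-1/8$.

If $r>0$, then $q(s)=\min\{1,(s_+/r)^\alpha\}$. The ratio $q(s)/s^\alpha$ is nonincreasing on $(0,\infty)$. Apply Chebyshev's association inequality, and then Cauchy–Schwarz, under the Gaussian law reweighted by $s_+^\alpha$:
$$\frac{\mathbb E[s\,q(s)]}{\mathbb Eq(s)}\le\frac{\mathbb Es_+^{\alpha+1}}{\mathbb Es_+^\alpha}\le\Big(\frac{\mathbb Es_+^{\alpha+2}}{\mathbb Es_+^\alpha}\Big)^{1/2}=\sqrt{\alpha+1}.$$

In both cases, positive gain requires $|c|>1/(8\sqrt{\alpha+1})$. By Lemma 2(a), we may take $\pi=2\exp(-n/(128(\alpha+1)))$. Since $\alpha+1\le5\max\{1,L/\kappa\}$, part (a) follows.

**(b)** Take $x=(1,g)/(5\sqrt n)$, $w=(1,0)$, $w^*=(1,-u)/\sqrt2$ and $y=h_{w^*}(x)$. Condition on $\|g\|\le4\sqrt n$. This instance is admissible, since $w^*\cdot x\le-\rho$ has probability $1-\Phi(1)-o(1)$.

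Before conditioning, the flip set of any layer is determined by $s=\xi\cdot g$ for some unit vector $\xi$. Put $c=u\cdot\xi$. Given $s$, a flip gains $2\,\mathbb P(u\cdot g>1\mid s)-1$, which is positive only if $cs>1$. The gain after conditioning is therefore at most
$$\mathbb P(cs>1)+2e^{-4n}\le\tfrac12e^{-1/(2c^2)}+\tfrac12e^{-L}.$$
Gain $e^{-L}$ thus requires $c^2\ge1/(2L)$, and we may take $\pi=2e^{-n/(4L)}$. $\square$

## D PROOF OF THEOREM 2

*Proof.* Since $d\min\{1,\kappa/L\}\ge\ln d$, the lower bound follows from Proposition 2(a).

For the upper bound, we first show that
$$T_k(d,\rho,L)\le e^{O(d)}\qquad\text{for }k\in\{2,3\}\text{ and }L\ge14.\tag{6}$$
Given $h_w$, the predictions of a layer are determined by membership in at most six open homogeneous halfspaces. Such halfspaces have VC dimension $d$. By Lemma 2(b), the layers split into $e^{O(d)}$ groups, within each of which any two layers disagree with probability at most $1/100$. List one layer from each group. This scheme is blind. Admissibility gives $\operatorname{gain}(w^*)\ge1/40$, so the representative of $w^*$ has gain at least $1/40-1/100>e^{-14}$. This proves (6) and settles the case $L<\kappa$.

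Now let $\kappa\le L\le d$. Apply Theorem 1 with $X=\emptyset$, $\epsilon=1/20$, $\eta=1/6$, and level $L-\ln4\ge4\ln20$. By (1), a successful output satisfies
$$\operatorname{gain}(v)\ge\big(\tfrac5{12}-\tfrac16\big)m(v)=m(v)/4\ge e^{-L}.$$
Here $t=O(d\kappa/L)$ and $J=O(d)$. Since $d\kappa/L\ge\kappa\ge\ln d$,
$$\ln(1/p)=O(t+\kappa+\ln d)=O(d\kappa/L).$$
A list of $\lceil1/p\rceil$ independent outputs succeeds with probability at least $1-1/e$.

For the last assertion, take $L=\min\{d,\sqrt{d\kappa}\}$ to get the upper bound. The lower bound has three cases.

- For $14\le L\le d$, we have $L+cd\min\{1,\kappa/L\}\ge\min\{cd,\,2\sqrt{cd\kappa}\}$.
- For $L>d$, the factor $e^L$ suffices.
- For $L<14$, use $T_2(d,\rho,L)\ge T_2(d,\rho,14)\ge e^{cd}$. $\square$

## E PROOF OF THEOREM 3

*Proof.* The upper bound is (6). For the lower bound, let $n=\lfloor d/2\rfloor-1$, leaving one coordinate unused if $d$ is odd. Put $\sigma=n^{-1}$, $\theta=n^{-2}$ and $\delta=n^{-3}$.

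**The instance.** Features lie in $\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^n$. For a unit vector $u\in\mathbb R^n$, the rows of the two layers are
$$w:\quad 0,\ \ (1,0,0,0),\ \ (0,1,0,0);\qquad\quad w^*:\quad 0,\ \ (1,0,\sigma u,\sigma u),\ \ (0,1,2\sigma u,\sigma u).$$
Draw $g\sim\mathcal N(0,I_n)$, and choose one of the following seven types uniformly.

| Type | Feature | Prediction of $w$ |
|---|---|---|
| main | $(-\delta,-\theta,g,0)$ | 1 |
| I$\pm$ | $(\pm\delta,-1,g,-g)$ | 2 for $+$, 1 for $-$ |
| II$\pm$ | $(-1,\pm\delta,g,-2g)$ | 3 for $+$, 1 for $-$ |
| III$\pm$ | $(1,1\pm\delta,0,g)$ | 3 for $+$, 2 for $-$ |

On the six auxiliary types, the label is the prediction of $w$. On the main type, $w^*$ predicts class 1 if $u\cdot g\le n^{-2}$, class 3 if $u\cdot g>n^{-1}-n^{-2}$, and class 2 in between. The label there is this prediction, except that class 3 is replaced by class 1 with probability $1/4$.

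To obtain the instance, condition on $\|g\|\le4\sqrt n$, divide the features by $10\sqrt n$, and normalize the layers. We check that it is $d^{-4}$-admissible.

- The margin of $w$ is $\delta/(10\sqrt{2n})\ge d^{-4}$.
- Since $|\sigma u\cdot g|\le4/\sqrt n$, direct substitution shows that $w^*$ agrees with $w$ on all auxiliary types.
- On main examples with $u\cdot g\ge1/4$, the layer $w^*$ predicts class 3 with margin at least $d^{-4}$. These examples have mass greater than $1/20$.

Fix a candidate layer with rows $v_1,v_2,v_3$, and write
$$v_2-v_1=(A_1,A_2,a,a'),\qquad v_3-v_1=(B_1,B_2,b,b').$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(a,b)$. We show that if $\|\Pi u\|\le0.01$, then the gain before conditioning is at most $e^{-4n}$.

**Gain on the main type.** On this type, the candidate's prediction depends only on $\Pi g$. Given $\Pi g$, the variable $u\cdot g$ is normal with mean $\nu=u\cdot\Pi g$ and variance at least $3/4$. Let $p_k$ be the conditional probability that $w^*$ predicts class $k$. Then $p_2\le1/n$ and, as in (5), $p_3\le(1+|\nu|)/2$.

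Changing the prediction from class 1 to class 2 gains $p_2-p_1-p_3/4\le-1/5$. Changing it to class 3 gains $p_3/2-p_1\le|\nu|-1/5$. Since $\mathbb E|\nu|\le0.01$, the gain $\Gamma$ conditional on the main type satisfies
$$\Gamma\le0.01-\tfrac15\,\mathbb P(\text{prediction}\ne1\mid\text{main}),\qquad\Gamma\le\mathbb P(\text{prediction}=3\mid\text{main}).\tag{7}$$

**Constraints from the auxiliary types.** The layer $w$ makes no errors on these types. If the candidate has error at least $0.1$ on one of them, its total gain is negative by (7). Assume that this does not happen.

A normal variable that is nonnegative with probability at least $0.9$ has mean at least its standard deviation. Apply this to the difference between the scores of the two competing classes, on each auxiliary type. This gives
$$|A_2|+\|a-a'\|\le\delta A_1,\qquad|B_1|+\|b-2b'\|\le\delta B_2,$$
$$|B_1-A_1+B_2-A_2|+\|b'-a'\|\le\delta(B_2-A_2).$$

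Let $\lambda=\max\{A_1,B_2\}\ge0$. Then $|A_2|,|B_1|\le\delta\lambda$, and the right side of the third inequality is at most $2\delta\lambda$. Consequently $|B_2-A_1|\le4\delta\lambda$, and
$$\|b-2a\|\le\|b-2b'\|+2\|b'-a'\|+2\|a'-a\|\le7\delta\lambda.$$
On the main type, the scores of classes 2 and 3 relative to class 1 therefore satisfy
$$s_2\ge-2\delta\lambda+a\cdot g,\qquad s_3\le-\theta\lambda/2+b\cdot g.$$

If $\|a\|>2\delta\lambda$, then $s_2>0$ with probability greater than $0.15$. The first bound in (7) gives $\Gamma<0$.

If $\|a\|\le2\delta\lambda$, then $\|b\|\le11\delta\lambda$. On the event $\|g\|\le4\sqrt n$, we have $s_3\le\lambda(44\sqrt n\,\delta-\theta/2)\le0$, so class 3 is not predicted. The second bound in (7) gives $\Gamma\le e^{-4n}$.

**Conclusion.** After conditioning, a candidate with $\|\Pi u\|\le0.01$ has gain at most $3e^{-4n}<e^{-d}$. Since $\Pi$ has rank at most two, Lemma 2(a) gives
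$$\mathbb P_u(\|\Pi u\|>0.01)\le4e^{-n/40000}.$$
The feature distribution and $w$ do not depend on $u$. The union bound of Appendix C now gives $\ln T_3=\Omega(d)$. $\square$

## F PROOF OF COROLLARY 1

*Proof.* Put $\zeta=\ln(4/(\epsilon\beta))$, $L=\sqrt{d\kappa\zeta}+4\zeta$ and $\gamma=\epsilon\beta e^{-L}/8$. Start with $h$ constant.

Suppose that the current $h$ disagrees with $\operatorname{sign}(w^*\cdot x)$ on mass greater than $\epsilon$. Then for some $s\in\{\pm1\}$,
$$\mathbb P\big(h(x)=s,\ s\,w^*\cdot x\le-\rho\big)\ge\epsilon/4.$$

Let $\mu_s$ be the law of $(x,1)/\sqrt2$ given $h(x)=s$. Apply Theorem 1 to $\mu_s$ in dimension $d+1$, with current layer $(0,1)$, target $(sw^*,0)$, $X=\emptyset$, and parameters $\rho/2$, $\epsilon/4$ and $\eta=\beta/4$.

For a successful output $v$, flip $h$ on the points that satisfy $h(x)=s$ and $v\cdot(x,1)<0$. This patch gains at least
$$\frac\epsilon4\,e^{-L}\big(\beta(1-\eta)-\eta\big)\ge\gamma.$$
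The success probability satisfies $\ln(1/p)=O(\sqrt{d\kappa\zeta}+\zeta+\kappa)$. Approximate sampling by Lemma 2(c), and rejection sampling of $\mu_s$ with a polynomial time limit, lose at most half of this probability.

In each round, draw $O(p^{-1}\log(1/\gamma))$ patches for each sign $s$. Estimate all their gains to within $\gamma/4$ on fresh validation data. Accept the best patch if its estimate is at least $\gamma/2$, and stop otherwise. Choose the sample sizes so that, except with probability $\gamma/100$, all estimates are accurate and a patch of gain at least $\gamma$ is drawn whenever the disagreement exceeds $\epsilon$.

If no round fails, every accepted patch gains at least $\gamma/4$. There are then at most $4/\gamma+1$ rounds, and the algorithm stops only when the disagreement is at most $\epsilon$. The total failure probability is below $0.1$. The running time is polynomial in $d$, $1/\rho$, $1/\gamma$ and $1/p$, which gives the stated bound. $\square$
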